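# Composable Core-sets for Determinant Maximization: The Exact Dimension-Free Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Composable core-sets for determinant maximization are known with approximation factor $O(k)^{2k}$ and size $k$, and with factor $\tilde O(k)^k$ and size $\tilde O(k)$. These sizes do not depend on the dimension. We determine how far the factor can be lowered when the size may be any function of $k$. For every $k\ge2$, and with no restriction on the number of data sets, the infimum of the achievable factors is exactly

$$\alpha_k=\Big(2+\frac1{k-1}\Big)^{k-1}.$$

For fixed $k$, every smaller factor requires size exponential in the dimension, even for randomized sketches that only estimate the optimal value. In the other direction, the factor $(1+\epsilon)^k\alpha_k$ is achieved by subsets of size $(1/\epsilon)^{O(k)}$. The same subsets preserve the $k$-directional height within $\sqrt2+\epsilon$. The constant $\sqrt2$ is optimal, and for $k\ge 3$ and small $\epsilon$ so is this size, up to the constant in the exponent. Our upper bounds are existence results, and we do not bound their running time.

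## 1 Introduction

The determinant maximization problem asks for $k$ vectors of a finite set $P\subset\mathbb R^d$ whose Gram matrix has the largest determinant. We write $\mathrm{MAXDET}_k(P)$ for the optimum. The problem is a standard model for selecting a diverse sample, and it is the same as finding the mode of a determinantal point process on $k$-subsets. It can be approximated within $e^k$ in polynomial time [Nik15], and a factor exponential in $k$ is necessary unless P = NP [ÇM13].

When the data is split among machines, each machine can replace its share by a small subset. Following [IMMM14], a map $c$ with $c(P)\subseteq P$ is an *$\alpha$-composable core-set* if

$$\mathrm{MAXDET}_k\Big(\bigcup_i P_i\Big)\le\alpha\cdot \mathrm{MAXDET}_k\Big(\bigcup_i c(P_i)\Big)$$

for every finite collection of point sets $P_i\subset\mathbb R^d$. Its *size* is $\sup_P|c(P)|$.

**Dimension-free core-sets.** Indyk, Mahabadi, Oveis Gharan and Rezaei [IMOR19] proved that Local Search achieves $\alpha=O(k)^{2k}$ with size $k$. Their proof introduces the *$k$-directional height*, the largest distance from a point of $P$ to a query subspace of dimension $k-1$. They show that preserving all such heights within $\beta$ gives $\alpha=\beta^{2k}$, and that Local Search achieves $\beta=O(k)$. Its size does not depend on $d$, which matters for kernel data, where the dimension is effectively unbounded. We call a core-set *dimension-free* if one size bound holds for all $d$.

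The same authors [IMOR20] obtained $\alpha=\tilde O(k)^k$ with size $\tilde O(k)$. They also proved a lower bound of $(k/b)^{k(1-o(1))}$ for size $k^b$, which is vacuous once $b\ge k$. At the other extreme, $\epsilon$-kernels [AHV04] give the factor $1+\epsilon$ with size $(k/\epsilon)^{O(d)}$. These results leave the best dimension-free factor anywhere between $1$ and $\tilde O(k)^k$. In this paper we find it.

### 1.1 Our Contributions

Throughout, $k\ge2$ and $\alpha_k=\big(\frac{2k-1}{k-1}\big)^{k-1}$. Thus $\alpha_2=3$, $\alpha_3=25/4$, and $\alpha_k/2^k$ increases from $3/4$ to $\sqrt e/2\approx0.824$.

**The lower bound.** No dimension-free core-set has a factor below $\alpha_k$. This remains true if the machines may send arbitrary messages and only the optimal value has to be estimated (Definition 2.3).

**Theorem 1.1.** *Let $0<\epsilon\le1/2$, and let $d$ be sufficiently large in terms of $k$ and $\epsilon$. Every $(1-\epsilon)\alpha_k$-composable core-set in $\mathbb R^d$ has size at least $\exp(\epsilon^2d/(40k^6))$, even if it only has to work for $k$ data sets. The same lower bound holds for the number of bits in a randomized $(1-\epsilon)\alpha_k$-sketch.*

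**A matching core-set.** Our main technical result shows that this lower bound can be approached arbitrarily closely.

**Theorem 1.2.** *For $0<\epsilon\le1/2$ and every $d\ge k$, there is a $(1+\epsilon)^k\alpha_k$-composable core-set of size $(1/\epsilon)^{O(k)}$. The constant in the exponent is absolute.*

Replacing $\epsilon$ by $\epsilon/(2k)$ gives the factor $(1+\epsilon)\alpha_k$ with size $(k/\epsilon)^{O(k)}$. Together with Theorem 1.1, this proves the following.

**Corollary 1.3.** *For every $k\ge2$, the infimum of the factors of dimension-free composable core-sets for determinant maximization is $\alpha_k$.*

For each fixed $\kappa>2$, Theorem 1.2 gives the factor $\kappa^k$ with size $2^{O(k)}$. A variant of the hard instance of [IMOR20] shows that size $2^{\Omega(k)}$ is necessary for this factor (Proposition 5.3).

**Directional height.** For the height we determine both the threshold and the size needed to approach it.

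**Theorem 1.4.**

1. *For $0<\epsilon\le1/2$, every finite point set has a $(\sqrt2+\epsilon)$-approximate core-set for the $k$-directional height of size $(1/\epsilon)^{O(k)}$.*
2. *For $k\ge3$ and $0<\epsilon\le1/6$, some point set in sufficiently high dimension requires size at least $(3\epsilon)^{-(k-2)/2}$ for this factor. For every $k\ge2$, no factor below $\sqrt2$ is achievable with dimension-free size.*

Applied to the best dimension-free height core-sets, the reduction of [IMOR19] therefore gives $2^k$ in the limit. This is never the right answer, but it is always within $4/3$ of it.

**Ball core-sets.** To reach $\alpha_k$ we refine the directional height. Consider a cloud of points $a+w$, where the vectors $w$ have length $\rho$ and are spread over many orthogonal directions. Its height over any low-dimensional subspace $H$ is at least about $(\mathrm{dist}(a,H)^2+\rho^2)^{1/2}$. We show that, after a small perturbation, every point lies in a ball whose height in this sense is matched by the core-set. We also control the norm of the point in terms of its ball. The first property limits the average loss per dimension to $2$. The second forces one dimension to lose less, and this produces $\alpha_k$.

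### 1.2 Related Work

Later work on composable core-sets for determinants revisits the Greedy algorithm [GMS23], extends Local Search to other distributions [AV21], and treats matroid constraints [MV22]. The factors in these papers have the form $k^{O(k)}$ when $k\le d$. Core-sets for the $k$-directional height are also known as strong core-sets for $\ell_\infty$ subspace approximation. Building on [WY22], Esfandiari et al. [EKM+24] construct them in a stream with distortion $\sqrt k$ and size $k$, up to logarithms of the stream length and a condition number.

The closest precedent for our balls is the farthest neighbor problem, in which the query is a single point. There, minimum enclosing balls give the factor $\sqrt2$ [GIV01]. Agarwal and Sharathkumar [AS15] obtain $\sqrt2+\epsilon$ in a stream by covering the input with balls, and they use nearly orthogonal vectors to prove lower bounds for factors below $\sqrt2$. Improved size bounds appear in [HMV25]. We take the comparison of $x+\rho$ with $\sqrt{x^2+\rho^2}$ from this line of work. Minimum enclosing balls do not suffice for us, because a query subspace can contain all the points that support such a ball.

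We borrow several other tools. Storing a residual length in an extra coordinate appears in [SW18], and the semidefinite relaxation of subspaces appears in [VVYZ07]. The Gaussian step in Claim 4.5 is a random coding argument from rate-distortion theory. Hiding one vector among many look-alikes is the idea behind the lower bounds of [AS15, IMOR20], and Lemma 5.2 uses the standard information argument for the Index problem.

## 2 Preliminaries

Point sets are finite and nonempty, and $d\ge k\ge2$. We write $G(p_1,\dots,p_k)$ for the Gram matrix. In $\mathrm{MAXDET}_k$ we allow repeated points, which give determinant zero. We often use the identity

$$\det G(p_1,\dots,p_k)=\mathrm{dist}\big(p_1,\mathrm{span}(p_2,\dots,p_k)\big)^2\,\det G(p_2,\dots,p_k).\tag{1}$$

We regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+k}$, with spare coordinate vectors $f_1,\dots,f_k$. Let $\mathcal H$ be the family of subspaces of $\mathbb R^{d+k}$ of dimension at most $k-1$. For $H\in\mathcal H$, let $\Pi_H$ be the orthogonal projection onto $H$, and let $h(P,H)=\max_{p\in P}\mathrm{dist}(p,H)$.

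For a distribution $\mu$ on a point set, let $a_\mu$ be its mean and $\Sigma_\mu$ its covariance matrix. Put $\mathrm{var}(\mu)=\operatorname{tr}\Sigma_\mu$, and let $\mathrm{top}(\mu)$ be the sum of the $k-1$ largest eigenvalues of $\Sigma_\mu$. Since $\operatorname{tr}(\Pi_H\Sigma_\mu)\le\mathrm{top}(\mu)$, every $H\in\mathcal H$ satisfies

$$\mathbb E_{q\sim\mu}\,\mathrm{dist}(q,H)^2\ge\mathrm{dist}(a_\mu,H)^2+\mathrm{var}(\mu)-\mathrm{top}(\mu).\tag{2}$$

For two distributions, $\mu\le\Lambda\nu$ means that $\mu(q)\le\Lambda\nu(q)$ for all $q$. We will use the following classical result.

**Theorem 2.1 ([KKM29]).** *Let $Q$ be finite, and for each $p\in Q$ let $F_p$ be a closed set of distributions on $Q$. If every distribution $\nu$ lies in $F_p$ for some $p$ in the support of $\nu$, then $\bigcap_pF_p\ne\emptyset$.*

### 2.1 Core-sets and Sketches

A subset $C\subseteq P$ is a *$\beta$-approximate core-set for the $k$-directional height* if $h(P,H)\le\beta h(C,H)$ for all $(k-1)$-dimensional subspaces $H$ of $\mathbb R^d$. The next lemma is the reduction of [IMOR19], stated for sets that need not be nested.

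**Lemma 2.2.** *If $h(X,H)\le\beta h(Y,H)$ for all $H\in\mathcal H$, then $\mathrm{MAXDET}_k(X)\le\beta^{2k}\mathrm{MAXDET}_k(Y)$.*

*Proof.* Start with an optimal tuple in $X$. Replace each entry in turn by the point of $Y$ farthest from the span of the other entries. By (1), each step loses a factor of at most $\beta^2$. ∎

**Definition 2.3 (Sketch).** An *$\alpha$-sketch* with $t$ bits is a protocol for $k$ machines and a referee, all with shared randomness. Machine $i$ sees $P_i$ and sends one of at most $2^t$ messages. On every input, with probability at least $2/3$, the referee outputs a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$, where $\mathrm{OPT}=\mathrm{MAXDET}_k(\bigcup_iP_i)$.

## 3 Ball Core-sets

This section reduces both of our upper bounds to a property of a single point set.

**Definition 3.1 (Ball).** A *ball* is a pair $(a,\rho)$ with $a\in\mathbb R^d$ and $\rho\ge0$. It *holds* a point $p\in\mathbb R^d$ if the slack $v=\rho^2-\|p-a\|^2$ satisfies

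$$v\ge0\qquad\text{and}\qquad\|p\|^2\le\|a\|^2+\rho^2+2v.$$

This relation is preserved if $p$, $a$ and $\rho$ are scaled together, or if $\rho$ is increased.

**Definition 3.2 (Ball core-set).** A subset $C\subseteq P$ is a *$\beta$-ball core-set* if there is a point set $P'\subset\mathbb R^d$ with two properties.

1. $h(P,H)\le\beta h(P',H)$ for all $H\in\mathcal H$.
2. Every point of $P'$ is held by a ball $(a,\rho)$ such that $\mathrm{dist}(a,H)^2+\rho^2\le h(C,H)^2$ for all $H\in\mathcal H$.

**Lemma 3.3.** *A $\beta$-ball core-set is a $\sqrt2\beta$-approximate core-set for the $k$-directional height. A map that always returns a $\beta$-ball core-set is a $\beta^{2k}\alpha_k$-composable core-set.*

The constant $\alpha_k$ comes from the following inequality.

**Lemma 3.4.** *If $(a_i,\rho_i)$ holds $p_i$ for $i=1,\dots,k$, then*

$$\det G(p_1,\dots,p_k)\le\alpha_k\det G(a_1+\rho_1f_1,\dots,a_k+\rho_kf_k).$$

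*Proof of Lemma 3.3.* A point $p\in P'$ and its ball satisfy $\mathrm{dist}(p,H)\le\mathrm{dist}(a,H)+\rho\le\sqrt2\,h(C,H)$. This proves the first statement.

For the second, let $P$, $P'$ and $C$ be the unions of the corresponding sets over all machines. They still satisfy Definition 3.2. Lemma 2.2 gives $\mathrm{MAXDET}_k(P)\le\beta^{2k}\mathrm{MAXDET}_k(P')$. Apply Lemma 3.4 to an optimal tuple of $P'$ and its balls. Then replace the vectors $a_i+\rho_if_i$ by points of $C$, one at a time. At step $i$, the span $H$ of the other vectors is orthogonal to $f_i$, so

$$\mathrm{dist}(a_i+\rho_if_i,H)^2=\mathrm{dist}(a_i,H)^2+\rho_i^2\le h(C,H)^2.$$

By (1), the replacement can be made without decreasing the determinant. Hence $\mathrm{MAXDET}_k(P')\le\alpha_k\mathrm{MAXDET}_k(C)$. ∎

*Proof of Lemma 3.4.* By continuity we may assume that all $\rho_i>0$. Dividing $p_i$, $a_i$ and $\rho_i$ by $\rho_i$ changes both sides by the same factor, so assume $\rho_i=1$. Let $A$ and $B$ have columns $a_i$ and $p_i-a_i$. The two Gram matrices are $G=(A+B)^{\top}(A+B)$ and $K=I+A^{\top}A$. Let $v=k-\|B\|_F^2\ge0$ be the total slack. Summing the norm conditions gives

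$$\operatorname{tr}G\le\operatorname{tr}K+2v.\tag{3}$$

Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of $K^{-1/2}GK^{-1/2}$. We must show that $\prod_j\lambda_j\le\alpha_k$.

The matrix $U=\begin{pmatrix}A\\ I\end{pmatrix}K^{-1/2}$ has $k$ orthonormal columns, and $(A+B)K^{-1/2}=(I\ \ B)\,U$. So $\sum_j\lambda_j=\|(I\ \ B)U\|_F^2$ is at most the sum of the $k$ largest eigenvalues of $I+BB^{\top}$. That sum is $k+\|B\|_F^2=2k-v$. The AM–GM inequality now gives

$$\prod_j\lambda_j\le\lambda_k\Big(\frac{2k-v-\lambda_k}{k-1}\Big)^{k-1}.\tag{4}$$

The function $\lambda(2k-\lambda)^{k-1}$ increases on $[0,1]$, so we are done if $\lambda_k\le1$.

Suppose that $\lambda_k=1+x$ with $x>0$, and put $t=\operatorname{tr}K\ge k$. Since $G\succeq\lambda_kK$, inequality (3) gives $v\ge xt/2$. By (4),

$$\prod_j\lambda_j\le\alpha_k\exp\Big(x-\frac{k-1}{2k-1}(x+v)\Big).$$

The exponent is nonpositive when $v\ge kx/(k-1)$, and hence when $t\ge2k/(k-1)$. This covers all $k\ge3$, as well as $k=2$ with $t\ge4$.

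It remains to treat $k=2$ and $2\le t\le4$. We have $\operatorname{tr}G\le2\|A\|_F^2+2\|B\|_F^2=2t-2v$. Averaging this with (3) gives $\operatorname{tr}G\le3t/2$, so $\det G\le9t^2/16$. Also $\det K\ge1+\|A\|_F^2=t-1$. Finally, $9t^2/16\le3(t-1)$ because $(3t-4)(t-4)\le0$. ∎

## 4 The Core-set Construction

By Lemma 3.3, the next lemma implies Theorem 1.2 and the first part of Theorem 1.4.

**Lemma 4.1.** *For $0<\epsilon\le1/2$, every point set has a $\sqrt{1+\epsilon}$-ball core-set of size $(1/\epsilon)^{O(k)}$.*

Our balls come from distributions. We say that $\mu$ *$\eta$-surrounds* a point $p$ if

$$\|p-a_\mu\|^2+\tfrac32\,\mathrm{top}(\mu)\le\mathrm{var}(\mu)+\eta.$$

The point mass at $p$ always surrounds $p$. The difficulty is to surround all points by distributions that one small sample can represent. The next two lemmas do this.

**Lemma 4.2.** *For $0<\eta\le1/2$ there is $\Lambda=(1/\eta)^{O(k)}$ with the following property. Every point set $Q$ in the unit ball carries a distribution $\nu$ such that each $p\in Q$ is $\eta$-surrounded by some distribution $\mu\le\Lambda\nu$.*

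**Lemma 4.3.** *Let $\nu$ be a distribution on a finite set $Q$, and let $\phi$ map $Q$ into the ball of radius $2$ about the origin of a Euclidean space. For every $N\ge 1$ there is $S\subseteq Q$ with $|S|\le N$ such that, for all distributions $\mu\le\Lambda\nu$ and all vectors $y$,*

$$\mathbb E_{q\sim\mu}\langle y,\phi(q)\rangle\le\max_{q\in S}\langle y,\phi(q)\rangle+8\Lambda\|y\|/\sqrt N.$$

We first derive Lemma 4.1 from these lemmas, and then prove them.

### 4.1 Proof of Lemma 4.1

Set $\eta=\epsilon/36\le1/72$. Take $\Lambda$ from Lemma 4.2, and let $N=\lceil(8\Lambda(4+\sqrt k)/\eta)^2\rceil$.

> **Construction of the core-set $C$.**
>
> 1. Choose a $(k-1)$-dimensional subspace $V\subset\mathbb R^d$ that minimizes $r=h(P,V)$. Write each $p\in P$ as $x_p+w_p$, with $x_p\in V$ and $w_p\perp V$.
> 2. Let $Z=\mathrm{conv}\{\pm x_p:p\in P\}$. Choose at most $(3/\eta)^{k-1}$ points of $Z$ such that the translates of $\eta Z$ centered at them cover $Z$. Round $x_p$ to such a point $\tilde x_p$ with $x_p-\tilde x_p\in\eta Z$.
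> 3. Shorten $w_p$ by at most $\eta r$, to a vector $\tilde w_p$ whose length is an integer multiple of $\eta r$. Put $\tilde p=\tilde x_p+\tilde w_p$.
> 4. Group the rounded points by the pair $(\tilde x_p,\|\tilde w_p\|)$. Write each group as $x+rQ$, where $x\in Z$ and the vectors of $Q\subset V^\perp$ have a common length of at most $1$. If $r=0$, take $Q=\{0\}$.
> 5. For each group, take $\nu$ from Lemma 4.2 and $S$ from Lemma 4.3, with $\phi(q)=(q,qq^{\top})$. For each $q\in S$, add to $C$ one point of $P$ that was rounded to $x+rq$.

The net in Step 2 exists by the usual volume argument in the span of $Z$. Matrices in Step 5 carry the Frobenius norm. There are at most $(3/\eta)^k$ groups, so $|C|\le(3/\eta)^kN=(1/\epsilon)^{O(k)}$. Let $\tilde P$ and $\tilde C$ be the rounded versions of $P$ and $C$.

**The rounding error.** Fix $H\in\mathcal H$ and write $h=h(P,H)$. Projecting $H$ onto $\mathbb R^d$ does not increase its distance from any point of $P$, so $r\le h$. Hence $\mathrm{dist}(x_p,H)\le2h$. Since $\mathrm{dist}(\cdot,H)$ is a seminorm, the same bound holds on all of $Z$. It follows that

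$$|\mathrm{dist}(p,H)-\mathrm{dist}(\tilde p,H)|\le3\eta h\qquad\text{for all }p\in P.\tag{5}$$

**The balls.** Let $\tilde p=x+rq_0$ lie in the group $x+rQ$, and let $\mu\le\Lambda\nu$ be a distribution that $\eta$-surrounds $q_0$. Define

$$a=x+ra_\mu,\qquad\rho^2=r^2\big(\mathrm{var}(\mu)-\mathrm{top}(\mu)+\eta\big).$$

This ball does not depend on $H$. Its slack $v=\rho^2-\|\tilde p-a\|^2$ is at least $r^2\mathrm{top}(\mu)/2$. All points of the group have the same norm, so

$$\|\tilde p\|^2=\mathbb E_\mu\|x+rq\|^2=\|a\|^2+r^2\mathrm{var}(\mu)\le\|a\|^2+\rho^2+2v.$$

Thus $(a,\rho)$ holds $\tilde p$.

**Their heights.** Since $\|q\|$ is constant on $Q$, the function $q\mapsto\mathrm{dist}(x+rq,H)^2$ equals a constant plus $\langle y,\phi(q)\rangle$, where

$$y=\big(2r(I-\Pi_H)x,\ -r^2\Pi_H\big),\qquad\|y\|\le(4+\sqrt k)h^2.$$

We apply (2), then Lemma 4.3, and then (5) together with $h(C,H)\le h$:

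$$\begin{aligned}\mathrm{dist}(a,H)^2+\rho^2&\le\mathbb E_\mu\,\mathrm{dist}(x+rq,H)^2+\eta r^2\\&\le h(\tilde C,H)^2+2\eta h^2\\&\le h(C,H)^2+9\eta h^2.\end{aligned}\tag{6}$$

We now make the error multiplicative. Every $\tilde p$ lies in its ball, so (5) and (6) give

$$(1-3\eta)^2h^2\le h(\tilde P,H)^2\le2h(C,H)^2+18\eta h^2.$$

As $\eta\le1/72$, this implies $h^2\le3h(C,H)^2$. The last line of (6) is therefore at most $(1+27\eta)h(C,H)^2$.

Finally, scale $\tilde P$ and all the balls by $(1+27\eta)^{-1/2}$, and call the scaled set $P'$. Definition 3.2 is then satisfied with

$$\beta^2=\frac{1+27\eta}{(1-3\eta)^2}\le1+36\eta=1+\epsilon.\qquad∎$$

### 4.2 Proof of Lemma 4.2

It is enough to surround a single point, provided that we can do so for every $\nu$.

**Claim 4.4.** *There is $\Lambda=(1/\eta)^{O(k)}$ such that, for every distribution $\nu$ on $Q$, some point in the support of $\nu$ is $\eta$-surrounded by a distribution $\mu\le\Lambda\nu$.*

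Indeed, let $F_p$ be the set of all $\nu$ for which some $\mu\le\Lambda\nu$ $\eta$-surrounds $p$. It is the projection of a compact set of pairs $(\nu,\mu)$, so it is closed. Claim 4.4 is the hypothesis of Theorem 2.1, and any $\nu\in\bigcap_pF_p$ proves Lemma 4.2.

We prove Claim 4.4 by repeatedly shrinking a ball. The next claim says that if no mild reweighting of $\nu$ has nearly full variance outside its top directions, then a noticeably smaller ball keeps a $2^{-O(k)}$ fraction of the mass.

**Claim 4.5.** *Let $\nu$ be a finitely supported distribution on $\{q:\|q-z\|^2\le R\}$. There are $u\in[0,R]$, a distribution $\mu\le2\nu$ and a point $z'$ such that*

$$R-u\le\mathrm{var}(\mu)\le R,\qquad\mathrm{top}(\mu)+\|a_\mu-z\|^2\le u,\tag{7}$$

$$\nu\{q:\|q-z'\|^2\le R-u/2\}\ge e^{-4k}/32.\tag{8}$$

*Proof of Claim 4.5.* Translate so that $z=0$. Consider the bilinear function

$$F(\mu,Y)=\mathbb E_{q\sim\mu}\,q^{\top}(I-Y)q.$$

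We maximize it over distributions $\mu\le2\nu$ and minimize it over matrices $0\preceq Y\preceq I$ with $\operatorname{tr}Y\le k$. By the minimax theorem it has a saddle point $(\mu,Y)$. Its value lies in $[0,R]$, and we write it as $R-u$.

Let $\Pi$ be the projection onto the span of $a_\mu$ and the top $k-1$ eigenvectors of $\Sigma_\mu$. Then $R-u\le F(\mu,\Pi)\le\mathrm{var}(\mu)-\mathrm{top}(\mu)$. Together with $\mathrm{var}(\mu)+\|a_\mu\|^2\le R$, this gives (7).

If $u=0$, then $z'=0$ satisfies (8), so assume $u>0$. Let $W$ be the set of points in the support with $q^{\top}(I-Y)q\le R-u$. We have $\nu(W)\ge1/2$. Otherwise, conditioning $\nu$ on the complement of $W$ would give a feasible distribution whose value against $Y$ exceeds $R-u$.

Let $\xi$ be a standard Gaussian vector, and put $\tau=u/(4k)$ and $g=\sqrt\tau\,Y^{1/2}\xi$. Then $\mathbb E\|g\|^2\le u/4$. Fix $q\in W$. Let $s=q^{\top}Yq$ and $\theta=\min(1,u/s)$, with $\theta=1$ if $s=0$. Put $b=\theta Yq$. Since $Y^2\preceq Y$,

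$$\|q-b\|^2\le\|q\|^2-\theta s\le R-u.$$

The last step uses $q\in W$ if $\theta=1$, and $\theta s=u$ otherwise.

By Markov's inequality and the symmetry of $g$, with probability at least $1/4$ we have both $\|g\|^2\le u/2$ and $\langle g,q-b\rangle\ge0$. In that event, $g+b$ lies in $E=\{x:\|q-x\|^2\le R-u/2\}$.

Adding $b$ to $g$ amounts to adding $w=\theta Y^{1/2}q/\sqrt\tau$ to $\xi$, and $\|w\|^2=\theta^2s/\tau\le4k$. The density of $\xi+w$ with respect to $\xi$ has second moment $e^{\|w\|^2}$. By the Cauchy–Schwarz inequality,

$$1/16\le\Pr[g+b\in E]^2\le e^{4k}\Pr[g\in E].$$

Averaging over $q\sim\nu$ shows that some value $z'$ of $g$ satisfies (8). ∎

*Proof of Claim 4.4.* Let $\ell=\lceil\log_2(2/\eta)\rceil$ and $L=324\ell$. Start with $\nu_0=\nu$, $z_0=0$ and $R_0=1$. For $j=0,\dots,L$, apply Claim 4.5 to $(\nu_j,z_j,R_j)$ to obtain $u_j$, $\mu_j$ and $z_{j+1}$. Put $R_{j+1}=R_j-u_j/2$, and let $\nu_{j+1}$ be $\nu_j$ conditioned on $\|q-z_{j+1}\|^2\le R_{j+1}$. The supports of the $\nu_j$ are nested. By (8), every $\mu_j$ satisfies $\mu_j\le\Lambda\nu$, where

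$$\Lambda=2(32e^{4k})^L=(1/\eta)^{O(k)}.$$

Suppose that $u_j\le\eta/2$ for some $j$. Some $p$ in the support of $\mu_j$ has $\|p-a_{\mu_j}\|^2\le\mathrm{var}(\mu_j)$. Since $\mathrm{top}(\mu_j)\le\eta/2$, this point is $\eta$-surrounded by $\mu_j$.

Otherwise all $L+1$ numbers $u_j$ lie in $(\eta/2,1]$, which is covered by $\ell$ dyadic intervals. One of these intervals, say $(u/2,u]$, contains at least $325$ of the numbers. Let $i<j$ be the first and last of their indices. Then

$$\Delta:=R_i-R_j\ge324\cdot u/4=81u.$$

We show that $\mu=(\mu_i+\mu_j)/2$ works. Let $e=a_{\mu_i}-a_{\mu_j}$ and $D=\|e\|^2$. From $\Sigma_\mu=\frac12(\Sigma_{\mu_i}+\Sigma_{\mu_j})+\frac14ee^{\top}$ and (7), we get

$$\mathrm{var}(\mu)=\frac{\mathrm{var}(\mu_i)+\mathrm{var}(\mu_j)}2+\frac D4,\qquad\mathrm{top}(\mu)\le u+\frac D4.$$

By averaging, some $p$ in the support of $\mu_j$ has $\|p-a_\mu\|^2\le\mathrm{var}(\mu_j)+D/4$.

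It remains to bound $D$. The distribution $\mu_j$ is supported in the $i$-th ball, so $\|a_{\mu_j}-z_i\|^2\le R_i-\mathrm{var}(\mu_j)\le\Delta+u$. Also $\|a_{\mu_i}-z_i\|^2\le u$. The inequality $(x+y)^2\le\frac76x^2+7y^2$ gives $D\le\frac76(\Delta+u)+7u$. Since $\mathrm{var}(\mu_i)-\mathrm{var}(\mu_j)\ge\Delta-u$, we conclude that

$$\mathrm{var}(\mu)-\|p-a_\mu\|^2-\tfrac32\mathrm{top}(\mu)\ge\frac{\Delta-u}2-\frac{3u}2-\frac{3D}8\ge\frac{\Delta-81u}{16}\ge0.\qquad∎$$

### 4.3 Proof of Lemma 4.3

Draw $q_1,\dots,q_N$ independently from $\nu$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Consider the functions $f_{y,t}(q)=\max(0,\langle y,\phi(q)\rangle-t)$ with $\|y\|\le1$ and $|t|\le2$. We apply symmetrization, and then the contraction lemma for the $1$-Lipschitz map $\max(0,\cdot)$ [SB14, Lemmas 26.2 and 26.9]. They give

$$\mathbb E\sup_{y,t}\Big(\mathbb E_\nu f_{y,t}-\frac1N\sum_if_{y,t}(q_i)\Big)\le\frac2N\,\mathbb E\sup_{y,t}\sum_i\sigma_i\big(\langle y,\phi(q_i)\rangle-t\big)\le\frac8{\sqrt N}.$$

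The last step uses $\mathbb E\|\sum_i\sigma_i\phi(q_i)\|\le2\sqrt N$ and $\mathbb E|\sum_i\sigma_i|\le\sqrt N$.

Fix a sample $S$ for which the supremum on the left is at most $8/\sqrt N$. Given a unit vector $y$, let $t=\max_{q\in S}\langle y,\phi(q)\rangle$. Then $f_{y,t}$ vanishes on $S$, and so

$$\mathbb E_\mu\langle y,\phi(q)\rangle-t\le\mathbb E_\mu f_{y,t}\le\Lambda\,\mathbb E_\nu f_{y,t}\le8\Lambda/\sqrt N.$$

The general case follows by scaling $y$. ∎

## 5 The Lower Bounds

### 5.1 Proof of Theorem 1.1

We place $k$ clouds of random vectors around the vertices of a nearly regular simplex. In each cloud we may plant one vector that points directly away from the center of the simplex. A large random translation prevents any single machine from locating this center.

**The hard instance.** Set

$$n=d-1,\qquad s=\frac{k-1}k,\qquad\delta=\frac{\epsilon}{6k^2},\qquad N=\Big\lfloor\frac{e^{\delta^2n/k^2}}{20k}\Big\rfloor.$$

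Give each coordinate $l\in[n]$ an independent uniform label $\chi(l)\in[k]$, and define $v_1,\dots,v_k\in\mathbb R^n$ by

$$v_i(l)=\frac{k\cdot\mathbf 1[\chi(l)=i]-1}{\sqrt{(k-1)n}}.$$

All $v_i$ have the same distribution $\mathcal D$, which has mean zero. Moreover, $\mathbb E\|v_i\|^2=1$, and $\mathbb E\langle v_i,v_{i'}\rangle=-1/(k-1)$ for $i\ne i'$.

Independently, let $T$ be uniform on the grid $\frac{s}{\sqrt{(k-1)n}}\{1,\dots,20nk^2\}^n$. For a fixed $v$ in the support of $\mathcal D$, adding $sv$ moves each coordinate by an integer number of grid steps, fewer than $k$. Hence the total variation distance satisfies

$$d_{TV}(T+sv,\,T)\le1/(20k).\tag{9}$$

In the *null case*, each of $W_1,\dots,W_k$ is a list of $N$ fresh independent samples from $\mathcal D$. In the *planted case*, we then overwrite an independent uniformly random entry of each $W_i$ by $v_i$. In both cases machine $i$ receives its center $T+sv_i$ and its list $W_i$, and its point set is

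$$P_i=\{(M,\ T+sv_i+w):w\in W_i\}\subset\mathbb R^d.$$

Here $M$ is a large number chosen below. We give the referee $T,v_1,\dots,v_k$ for free.

Call the instance *good* if, before planting, all inner products among the $v_i$ and the list entries are within $\delta$ of their expectations. This includes the squared norms. Each inner product is a sum of $n$ independent terms, each in an interval of length $k/n$. By Hoeffding's inequality, the instance fails to be good with probability at most $8k^2N^2e^{-2\delta^2n/k^2}\le1/50$.

**Lemma 5.1.** *For large enough $M$, the optimum of every good planted instance exceeds $(1-\epsilon)\alpha_k$ times the optimum of every good null instance.*

**Lemma 5.2.** *Suppose that each machine sends a deterministic function of its center and list, taking at most $2^t$ values. Then the referee's views in the two cases have total variation distance at most $k\sqrt{t/N}+1/20$.*

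These lemmas imply the theorem. By Lemma 5.1, comparing the output of a $(1-\epsilon)\alpha_k$-sketch with a threshold distinguishes the two cases with advantage at least $1/3-2/50>1/4$. Fix the shared randomness so that the advantage stays above $1/4$. Lemma 5.2 then gives $t\ge N/(25k^2)$. For large $d$, this exceeds $d\exp(\epsilon^2d/(40k^6))$.

A core-set of size $t'$ yields such a protocol with $t'd$ bits. Each machine sends the vectors $w$ of the points it keeps, and there are at most $(2^n+1)^{t'}\le 2^{t'd}$ such messages. The referee knows the centers, so it can reconstruct the core-sets and compute their optimum. This proves Theorem 1.1, subject to the two lemmas.

*Proof of Lemma 5.1.* For $y_1,\dots,y_k\in\mathbb R^n$, let $G_0(y)$ be the quadratic form $x\mapsto\|\sum_jx_jy_j\|^2$ restricted to $\mathbf 1^\perp\subset\mathbb R^k$. It is unchanged when all $y_j$ are translated by the same vector. In an orthonormal basis that contains $\mathbf 1/\sqrt k$, we see that

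$$\det G\big((M,y_1),\dots,(M,y_k)\big)=kM^2\det G_0(y)+\det G(y_1,\dots,y_k).$$

There are finitely many instances, so the last term is bounded independently of $M$. It therefore suffices to show a gap of $(1-\epsilon/2)\alpha_k$ for $\det G_0$, and we may ignore $T$.

In a good null instance, all squared distances between points are at most $2s+2+16\delta$, because $s^2\,\mathbb E\|v_i-v_{i'}\|^2\le2s$. Since $\operatorname{tr}G_0(y)=\frac1k\sum_{j<j'}\|y_j-y_{j'}\|^2$, the AM–GM inequality gives

$$\det G_0(y)\le(1+s+8\delta)^{k-1}.$$

A planted instance contains the points $y_i=(1+s)v_i$. The expected Gram matrix of the $v_i$ is $I/s$ on $\mathbf 1^\perp$. In a good instance, the error has operator norm at most $k\delta$. Hence

$$\det G_0(y)\ge\big((1+s)^2(1-k\delta)/s\big)^{k-1}.$$

As $((1+s)/s)^{k-1}=\alpha_k$, the ratio of the two bounds is at least

$$\alpha_k\Big(\frac{1-k\delta}{1+8\delta}\Big)^{k-1}\ge\alpha_k\big(1-(k-1)(k+8)\delta\big)\ge\alpha_k(1-3k^2\delta)=(1-\epsilon/2)\alpha_k.\qquad∎$$

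*Proof of Lemma 5.2.* Consider machine $i$ with a fixed center $a$. Let $\Delta_i(a,v)$ be the total variation distance between its message on a null list and its message on a list with $v$ planted. Given $T,v_1,\dots,v_k$, the messages are independent in both cases. So, using (9), the distance between the views is at most

$$\sum_i\mathbb E\,\Delta_i(T+sv_i,v_i)\le\sum_i\mathbb E\,\Delta_i(T,v_i)+\frac1{20}.$$

Fix $a$, and let $\pi$ be the message on a null list $(w_1,\dots,w_N)$. The entries are independent, so the mutual informations satisfy $\sum_jI(\pi;w_j)\le t$. Planting $v$ in position $j$ is the same as conditioning on $w_j=v$. By convexity of total variation, Pinsker's inequality and Jensen's inequality,

$$\mathbb E_{v\sim\mathcal D}\,\Delta_i(a,v)\le\frac1N\sum_j\sqrt{I(\pi;w_j)}\le\sqrt{t/N}.$$

The lemma follows because $T$ and $v_i$ are independent. ∎

### 5.2 Lower Bounds on the Size

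*Proof of the second part of Theorem 1.4.* Let $k\ge3$. Let $X$ be a maximal set of unit vectors in $\mathbb R^{k-1}$ with $\langle x,x'\rangle^2\le1-3\epsilon$ for distinct $x,x'\in X$. For a uniform unit vector $y$, the variable $1-\langle x,y\rangle^2$ has density proportional to $t^{(k-4)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so this variable is below $3\epsilon$ with probability at most $(3\epsilon)^{(k-2)/2}$. Maximality gives $|X|\ge(3\epsilon)^{-(k-2)/2}$.

Let $n=|X|$, and let $e_1,\dots,e_n$ be new coordinate vectors. Put $P=\{Mx+e_j:x\in X,\ j\in[n]\}$. A subset $C$ with fewer than $n$ points leaves some $x$ unused and some $j$ unused. Let $H$ be spanned by $Mx-e_j$ and the orthogonal complement of $x$ in $\mathbb R^{k-1}$. Then $\dim H=k-1$, and $H^\perp$ is spanned by $x+Me_j$ and the vectors $e_{j'}$ with $j'\ne j$. Consequently

$$h(P,H)^2\ge\frac{4M^2}{1+M^2},\qquad h(C,H)^2\le2-3\epsilon.$$

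For large $M$, the ratio exceeds $2+3\epsilon$, which is more than $(\sqrt2+\epsilon)^2$ when $\epsilon\le1/6$.

For the last statement, let $k\ge2$. Take $X$ to be a single unit vector, and take $n$ larger than the size bound. Some $j$ is unused, and the same $H$ has $h(C,H)^2\le2$. Letting $M$ grow rules out every factor below $\sqrt2$. ∎

The next proposition is a discrete version of the hard instance of [IMOR20], with parameters suited to exponential size.

**Proposition 5.3.** *Fix $\kappa\ge1$. As $k\to\infty$, every $\kappa^k$-composable core-set in $\mathbb R^k$ has size $2^{\Omega(k)}$, where the constant depends on $\kappa$.*

*Proof.* Let $m=\lfloor k/2\rfloor$ and $\theta=1/(2\kappa)$. Let $X\subset\{\pm1\}^m$ be maximal subject to $|\langle x,x'\rangle|\le\theta m$ for distinct $x,x'$. Hoeffding's inequality gives $|X|\ge e^{\theta^2m/2}/2$. Suppose that the core-set has size $t<|X|/(2k)$.

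Choose $x^*\in X$ and $\Phi\in\{1,\dots,2km\}^{(k-m)\times m}$ uniformly and independently. For $i=1,\dots,k-m$, put

$$\Phi_i=\Phi+e_i(x^*)^{\top},\qquad P_i=\{(x,\Phi_ix):x\in X\}.$$

Given $x^*$, the matrix $\Phi_i$ is within total variation distance $1/(2k)$ of $\Phi$. So $c(P_i)$ contains the point indexed by $x^*$ with probability at most $t/|X|+1/(2k)<1/k$. Fix an outcome in which every machine discards this point.

Add one more set, consisting of the $m$ long vectors $M(y,\Phi y)$, where $y$ ranges over the standard basis of $\mathbb R^m$. The shear $(x,z)\mapsto(x,z-\Phi x)$ preserves determinants. It sends the long vectors to $M(y,0)$ and the points of $P_i$ to $(x,\langle x^*,x\rangle e_i)$. The input therefore contains a tuple of volume $M^mm^{k-m}$. Every tuple from the core-sets has volume at most $M^m(\theta m)^{k-m}+O(M^{m-1})$. Letting $M\to\infty$ shows that the factor is at least $\theta^{-2(k-m)}>\kappa^k$, a contradiction. ∎

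## 6 Conclusion

The factor $O(k)^{2k}$ of Local Search can be improved to any number above $\alpha_k$ without making the size depend on the dimension, and to no number below $\alpha_k$. For the $k$-directional height, the corresponding limit is $\sqrt2$. For determinant maximization, general randomized sketches do not beat the threshold attained by subsets.

Three questions remain open. We have not determined whether the factor $\alpha_k$ itself is attained. Our lower bound uses $k$ data sets, and the threshold may be smaller when there are fewer. Finally, our construction uses an optimal subspace and a fixed-point theorem, and the constant in its size exponent is large. It would be useful to have a simple algorithm with the same guarantee.
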